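# Balanced Sparse Loadings for Every Principal Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation methods for sparse principal component analysis look for a basis of the principal subspace that is sparse, orthogonal, and balanced, meaning that no loading is dense. We ask how sparse the *densest* loading can be made when nothing is assumed about the data. Let the subspace have codimension $d$ in $\mathbb R^p$. The classical sparse orthonormal bases are sparse on average, but generically contain a loading with $p$ nonzeros. We prove that some rotation leaves only $O(\sqrt{pd})$ nonzeros in every loading. This order is optimal for each fixed $d$, and it is optimal for all $d$ when variables are selected in groups of at least $d$. If the basis need only be orthonormal up to $\varepsilon$ in spectral norm, the dependence on $p$ disappears: $O(d/\varepsilon^2)$ nonzeros per loading suffice, and the subspace is still spanned exactly. As a consequence, every $d$-factor model has $p$ uncorrelated components that involve $O(\sqrt{pd})$ variables each.

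## 1 Introduction

Principal component analysis (PCA) replaces data in $\mathbb R^p$ by their projection onto an $r$-dimensional subspace. The quality of the approximation depends only on this subspace. Its interpretation depends on the basis used to describe it.

### 1.1 Rotation and Truncation

Let $V\in\mathbb R^{p\times r}$ contain the PCA loadings. The method SPCArt of Hu, Pan, Wang and Wu [1] searches for an orthogonal matrix $R$ and a sparse matrix $X$ with $V\approx XR$. Those authors stress that sparsity should be *balanced* among the loadings, and they report the sparsity of the densest one. They observe that it improves as $r$ approaches $p$. Their sparsity bounds hold for an arbitrary orthonormal basis, and so do not measure what the rotation contributes.

### 1.2 Balance of Sparsity

We study the following question: *how sparse can rotation make the densest loading, whatever the data?* The relevant parameter is the codimension $d=p-r$. Three facts frame the problem.

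- **Sparsity.** In a generic subspace every nonzero vector has at least $d+1$ nonzeros. A strong guarantee for all data is therefore possible only when $d\ll p$.
- **Orthogonality.** Gaussian elimination attains $d+1$ nonzeros per loading, but the resulting basis can be badly conditioned.
- **Balance.** Haar-type bases are orthonormal and have few nonzeros in total, but their coarsest vectors involve all the variables.

The question is already nontrivial for the hyperplane $\sum_jx_j=0$. This hyperplane contains the image data of [1], where the mean of each patch is removed. Its Haar, Helmert and Householder bases all contain a vector with no zero entry.

### 1.3 Our Results

Dense loadings can always be avoided when $d\ll p$. We prove three things.

1. Every subspace of codimension $d$ has an orthonormal basis with $O(\sqrt{pd})$ nonzeros in each vector (Theorem 7).
2. It also has a basis with singular values in $[1-\varepsilon,1+\varepsilon]$ and $O(d/\varepsilon^2)$ nonzeros in each vector (Theorem 8).
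3. The first bound has the optimal order for fixed $d$, and the second for fixed $\varepsilon$ (Proposition 9).

Table 1 compares these bounds with the classical ones. Section 2 reviews earlier work, Section 3 gives the constructions and their guarantees, and Section 4 applies them to factor models. Section 5 lists what remains open. The longer proofs are in the appendices.

**Table 1.** Bases of a generic subspace of codimension $d$.

| Basis | Orthonormality | Nonzeros in the densest loading |
|---|---|---|
| Elimination | not controlled | $d+1$ |
| Householder QR | exact | $p$ |
| Divide and conquer [4] | exact | $p$ |
| Theorem 7 | exact | $O(\sqrt{pd})$ |
| Theorem 8 | up to $\varepsilon$ | $O(d/\varepsilon^2)$ |

## 2 Related Work

*1. Rotation of loadings.* Varimax [2], SPCArt [1] and the method of Chen and Rohe [3] optimize a sparsity criterion over rotations of given loadings. We bound the best attainable sparsity over all subspaces.

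*2. Sparse orthogonal bases.* The closest work is on the null space problem [4, 5]. Coleman and Pothen [4] construct orthogonal null bases by divide and conquer, with $O(pd\log(2p/d))$ nonzeros in total. For a hyperplane whose normal has no zero entry, the minimum total is $\Theta(p\log p)$; see Cheon and Shader [6] for the exact value and Tremain [7] for related constructions. These results concern the total count. We know of no earlier $o(p)$ bound for the densest vector.

*3. Sparse bases with good conditioning.* Howell [8] and Scott and Tůma [9] construct sparse null bases for matrices with few rows, and [9] trades sparsity against numerical stability. Lee, Peng and Spielman [10] approximate every Laplacian within a constant factor by a Cholesky factorization with $O(p)$ nonzeros in total. The projector onto the sum-zero hyperplane is a Laplacian, so theirs is the closest precedent for Theorem 8. Our bound applies to every subspace and to each column separately.

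*4. Discrepancy and rounding.* We use the theorems of Marcus, Spielman and Srivastava [11] and of Kyng, Luh and Song [12], both stated in the appendices. Our truncation combines entrywise sampling [13] with Bansal's sub-isotropic rounding [14]. The recursive splitting is modelled on nested dissection [15], and the weights in Appendix A.1 are a capped version of Lewis weights [16].

## 3 Balanced Loadings via Rotation and Truncation

We begin with the sum-zero hyperplane, which shows the main idea. We then define the objective, describe the rotation and the truncation, and state the bounds. Table 2 collects the notation.

**Table 2.** Notation. Throughout, $1\le d<p$ and $r=p-d$.

| Notation | Meaning |
|---|---|
| $E$ | the column span of $V$ |
| $Z=VR^T$ | rotated loadings, that is, an orthonormal basis of $E$ |
| $W\in\mathbb R^{p\times d}$ | an orthonormal basis of $E^\perp$, with rows $w_j^T$ |
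| $G(S)$ | $\sum_{j\in S}w_jw_j^T$, so that $G(\{1,\dots,p\})=I$ |
| $X_i$, $\lVert X_i\rVert_0$ | the $i$th column of $X$ and its number of nonzeros |
| $\lVert X\rVert$, $\lvert X\rvert$ | the spectral norm and the entrywise absolute value |
| $\preceq$ | the positive semidefinite order |

### 3.1 Motivation

Split the variables into $B$ equal groups, with normalized indicator vectors $u_1,\dots,u_B$. Contrasts within a group are sparse, so the difficulty lies in the contrasts between groups. The differences $u_a-u_b$ are sparse but not orthogonal. They can be made orthogonal by adding spare within-group contrasts, as in Naimark's dilation of a tight frame. However, the part of the spare space left unused must then have a sparse orthonormal basis as well. One reflection achieves both.

**Proposition 1.** *Let $u_1,\dots,u_B$, $y_0$ and $y_{ab}$ $(1\le a<b\le B)$ be orthonormal. Put $y_{ba}=-y_{ab}$ and*
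$$s_a=\frac1{\sqrt B}\Big(y_0+\sum_{b\ne a}y_{ab}\Big),\qquad z_{ab}=y_{ab}+\frac{u_a-s_a-u_b+s_b}{\sqrt B}\quad(a<b).$$
*Then the $s_a$, the $z_{ab}$ and $u=B^{-1/2}\sum_au_a$ form an orthonormal basis of the span of the given vectors.*

*Proof.* Each $s_a$ is a unit vector orthogonal to every $u_b$. For $a\neq b$ we have $s_a^Ts_b=(1-1)/B=0$. Hence
$$\mathcal R=I-\sum_a(u_a-s_a)(u_a-s_a)^T$$
is an orthogonal map that exchanges $u_a$ and $s_a$. Since $y_0=B^{-1/2}\sum_as_a$, it sends $y_0$ to $u$. Since $s_c^Ty_{ab}=(\delta_{ca}-\delta_{cb})/\sqrt B$, it sends $y_{ab}$ to $z_{ab}$. The new vectors are thus the images of the given ones, and they lie in the same span. ∎

For example, let $B\geq3$ be odd and $p=B(B+1)$. Pair up the variables inside each group. The normalized differences of the pairs give $B(B+1)/2$ orthonormal vectors, enough to serve as $y_0$ and the $y_{ab}$. Extend the vectors used in each group to an orthonormal basis of that group, apply Proposition 1, and discard $u$. The result is an explicit orthonormal basis of the sum-zero hyperplane. Each vector has at most $2(B+1)+2(2B-3)<6\sqrt p$ nonzeros.

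### 3.2 Objective

**Definition 2.** For $0\le\varepsilon<1$, the **worst cardinality** $k_\varepsilon(E)$ is the minimum of $\max_i\|X_i\|_0$ over all bases $X$ of $E$ with singular values in $[1-\varepsilon,1+\varepsilon]$. Its maximum over subspaces of codimension $d$ in $\mathbb R^p$ is $k_\varepsilon(p,d)$.

By polar decomposition, the condition on singular values says that $\|V-XR\|\le\varepsilon$ for some orthogonal $R$. For $\varepsilon=0$ this is the exact rotation problem of [1], with the sum of the cardinalities replaced by their maximum.

**Definition 3.** A basis of $E$ has **grouped cardinality** at most $k$ if the variables can be partitioned into groups of size at least $d$ so that each loading is supported in a union of groups of total size at most $k$.

### 3.3 Rotation

To apply Proposition 1 to a general subspace, we must write $W=B^{-1/2}\sum_aU_a$, where the $U_a$ have small supports and $U_a^TU_b=\delta_{ab}I$. A partition of the variables would do this if each part $S$ satisfied $G(S)=I/B$ exactly. Such a partition need not exist. However, a small separator can absorb the imbalance.

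**Proposition 4.** *Let $S$ be a set of $n$ variables, and let $m$ be an integer with $0\le m\le n/2-12\sqrt{nd}$. There are disjoint sets $S',S''\subset S$ of size $m$ with*
$$G(S')\preceq\tfrac12G(S),\qquad G(S'')\preceq\tfrac12G(S).$$

We call $S\setminus(S'\cup S'')$ the *separator*. After a rotation of its coordinates, it can be shared out so that each side receives exactly $\frac12G(S)$. This leads to the following construction, which Appendix A makes precise.

> **Algorithm 1: Balanced rotation**
>
> 1. Choose a power of two $B$ of order $\sqrt{p/d}$.
> 2. Split the variables recursively by Proposition 4 until there are $B$ leaves.
> 3. Share each separator among the leaves below it, obtaining $U_1,\dots,U_B$.
> 4. Cut each leaf into $B$ cells, and choose $d$ orthonormal vectors of $E$ in each cell.
> 5. Apply Proposition 1 once for each column of $W$, and complete the basis leaf by leaf.

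### 3.4 Truncation

When a small loss of orthogonality is allowed, we start from a different rotation. Its loadings may be dense, but they have small $\ell_1$ norms.

**Proposition 5.** *There is an orthonormal basis $Z$ of $E$ with $\|Z_i\|_1\le49\sqrt d$ for all $i$ and $\|\,|Z|\,\|\le9\sqrt d$.*

The truncation rules of [1] generally move a loading out of $E$. We instead keep entries at random and rescale them, with the choices correlated so that the loading stays in $E$. The following statement is a covariance form of Bansal's rounding [14].

**Proposition 6.** *Let $z\in E$, and let $\pi_j\in(0,1]$ be given for each $j$ in the support of $z$. There is a random vector $x\in E$, taking finitely many values, such that*
$$\mathbb Ex=z,\qquad \|x\|_0\le\sum_j\pi_j+2(d+1),\qquad \operatorname{Cov}(x)\preceq2\operatorname{diag}\Big(z_j^2\,\frac{1-\pi_j}{\pi_j}\Big).$$
*The diagonal entries off the support of $z$ are zero.*

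### 3.5 Performance Analysis

Below, $C$ denotes an absolute constant. We have not tried to optimize it.

#### 3.5.1 Exact Orthogonality

**Theorem 7.** *Every subspace of codimension $d$ in $\mathbb R^p$ has an orthonormal basis of grouped cardinality at most $C\sqrt{pd}$. In particular,*
$$k_0(p,d)\le C\sqrt{pd}.$$

Thus, for any data, some rotation gives every loading a proportion of zeros of at least
$$1-C\sqrt{1-r/p}.$$
No entry is truncated, so neither variance nor orthogonality is lost.

#### 3.5.2 Near Orthogonality

**Theorem 8.** *Let $0<\varepsilon<1$. Every subspace $E$ of codimension $d$ has an orthonormal basis $Z$ and a basis $X$ with*
$$\|X-Z\|\le\varepsilon,\qquad \|X_i\|_0\le Cd/\varepsilon^2\quad\text{for all }i.$$
*In particular, $k_\varepsilon(p,d)\le Cd/\varepsilon^2$ for every $p$.*

Since $X$ spans $E$, its cumulative percentage of explained variance equals that of PCA. The cosine between two of its loadings is at most $3\varepsilon/(1-\varepsilon)^2$ in absolute value.

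The theorem also bears on ordinary truncation. Keeping the $k$ largest entries gives the nearest $k$-sparse vector, so for $k\geq Cd/\varepsilon^2$ it moves each $Z_i$ by at most $\varepsilon$. The bound in [1], valid for an arbitrary rotation, is $\sqrt{1-k/p}$.

#### 3.5.3 Optimality

**Proposition 9.**

*(a) For a generic $E$, we have $k_0(E)\ge\sqrt p$, and $k_\varepsilon(E)\ge d+1$ for all $\varepsilon<1$.*

*(b) For a generic $E$, every orthonormal basis has grouped cardinality at least $\sqrt{pd/8}$.*

*(c) For the sum-zero hyperplane, $k_\varepsilon(E)\ge(3\varepsilon+p^{-1/2})^{-1}$.*

Combining the upper and lower bounds gives
$$k_0(p,d)=\Theta(\sqrt p)\ \text{ for fixed }d,\qquad k_\varepsilon(p,d)=\Theta(d)\ \text{ for fixed }\varepsilon\in(0,1).$$
For grouped cardinality, the worst case is $\Theta(\sqrt{pd})$ uniformly in $p$ and $d$.

## 4 An Extension to Factor Models

Small codimension also arises when the data have only a few dominant directions.

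**Corollary 10.** *Let $\Sigma=D+FF^T$, where $D$ is a positive definite diagonal matrix and $F\in\mathbb R^{p\times d}$. There is a $p\times p$ matrix $X$ with $O(\sqrt{pd})$ nonzeros per column and $X^T\Sigma X=I$. For $0<\varepsilon<1$, there is also one with $O(d/\varepsilon^2)$ nonzeros per column and*
$$(1-\varepsilon)^2I\preceq X^T\Sigma X\preceq(1+\varepsilon)^2I.$$

*Proof.* The map $x\mapsto(D^{1/2}x,F^Tx)$ carries the inner product $x^T\Sigma x'$ to the Euclidean one, and it does not decrease the number of nonzeros. Its range has codimension $d$ in $\mathbb R^{p+d}$. Apply Theorems 7 and 8 to this range and take preimages. ∎

The order $\sqrt p$ is needed even for one factor. If $\Sigma=I+\mathbf 1\mathbf 1^T$ and $X^T\Sigma X=I$, then $XX^T=\Sigma^{-1}$ has no zero entry. With $k$ nonzeros per column, this forces $pk^2\ge p^2$.

## 5 Conclusion

Orthogonality does not force any loading to be fully dense when the codimension is small. For fixed codimension, the optimal worst cardinality is of order $\sqrt p$, and any fixed tolerance in orthogonality reduces it to a constant.

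Apart from the example in Section 3.1, these are existence results. We do not claim that the SPCArt iteration finds such bases.

Two quantitative questions remain. (1) Without grouping, $k_0(p,d)$ lies between $\max\{\sqrt p,d+1\}$ and $C\sqrt{pd}$. What is its order when $1\ll d\ll p$? (2) For hyperplanes and $p\to\infty$, the worst cardinality has order between $1/\varepsilon$ and $1/\varepsilon^2$. What is the correct exponent?

## Appendix A: Proofs for Exact Orthogonality

We use the following theorem.

**Theorem A** (Kyng, Luh and Song [12, Theorem 1.4]). *Let $\xi_j$ be independent real random variables with finite support, let $v_j$ be vectors, and put $\sigma^2=\|\sum_j\operatorname{Var}(\xi_j)\,\|v_j\|^2v_jv_j^T\|$. Then some outcome satisfies $\|\sum_j(\xi_j-\mathbb E\xi_j)v_jv_j^T\|\le4\sigma$.*

### A.1 Proof of Proposition 4

Put $\tilde w_j=(w_j,1)\in\mathbb R^{d+1}$, and define $\tilde G$ from these vectors as $G$ was defined from the $w_j$. The last diagonal entry of $\tilde G(O)$ is $|O|$. Determinants and inverses below are taken on the span of $\{\tilde w_j:j\in S\}$.

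*Weights.* Choose $\pi\in[0,1]^S$ to maximize
$$\log\det M-\frac1{72}\sum_j\pi_j^2,\qquad M=\sum_j\pi_j\tilde w_j\tilde w_j^T.$$
At the maximum, $M$ is invertible. Put $v_j=M^{-1/2}\tilde w_j\neq0$, so that $\sum_j\pi_jv_jv_j^T=I$. The partial derivative in $\pi_j$ is $\|v_j\|^2-\pi_j/36$. Hence
$$\pi_j=\min\{1,\,36\|v_j\|^2\}.$$
It follows that $\sum_j\pi_j^2\le36\sum_j\pi_j\|v_j\|^2\le36(d+1)$. Therefore
$$\sum_j\pi_j\le6\sqrt{n(d+1)},\qquad \sum_{j:\,\pi_j<1}\|v_j\|^2v_jv_j^T\preceq\frac1{36}I.\tag{1}$$

*The separator.* Apply Theorem A to Bernoulli variables with means $\pi_j$. Their variances are at most $1/4$ and vanish when $\pi_j=1$, so (1) gives $\sigma\le1/12$. We obtain a set $O$ that contains every $j$ with $\pi_j=1$ and satisfies
$$\tfrac23M\preceq\tilde G(O)\preceq\tfrac43M.$$
The last diagonal entry gives $|O|\le8\sqrt{n(d+1)}\le12\sqrt{nd}$.

*The two sides.* Apply Theorem A to uniform signs on $S\setminus O$. By (1), $\sigma\le1/6$. We obtain a partition $S\setminus O=S'\cup S''$ with
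$$\pm\big(\tilde G(S')-\tilde G(S'')\big)\preceq\tfrac23M\preceq\tilde G(O).$$
Equivalently, $\tilde G(S')$ and $\tilde G(S'')$ are both at most $\frac12\tilde G(S)$. The leading $d\times d$ block gives the required inequalities.

The last diagonal entry gives $|S'|,|S''|\le n/2$. So both sets have size at least $n/2-|O|\ge m$. Shrinking them to size $m$ preserves the inequalities. ∎

### A.2 Proof of Theorem 7

If $p<2^{26}d$, then $p\le2^{13}\sqrt{pd}$, and any orthonormal basis will do, with a single group. Otherwise, let $B=2^T$ be the largest power of two with $4dB^2\le p$. Then
$$B\ge2^{12},\qquad 4dB^2\le p<16dB^2.\tag{2}$$

*Step 1: the tree.* Define
$$n_0=p,\qquad n_{t+1}=\big\lfloor n_t/2-12\sqrt{n_td}\big\rfloor,\qquad o_t=n_t-2n_{t+1}.$$
Whenever $n_t\ge1$, we have $24\sqrt{n_td}\le o_t\le26\sqrt{n_td}$. We claim that
$$p/2\le2^tn_t\le p\qquad(0\le t\le T).\tag{3}$$
Indeed, if (3) holds for all smaller indices, then (2) gives
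$$0\le p-2^tn_t=\sum_{s<t}2^so_s\le26\sqrt{pd}\sum_{s<t}2^{s/2}\le63\sqrt{Bpd}\le\frac{63p}{2\sqrt B}<\frac p2.$$
From (2) and (3) we obtain
$$o_t\ge d\,2^{T-t}\ \ (t<T),\qquad 2dB\le n_T\le16dB,\qquad n_T+\sum_{t<T}o_t\le93\sqrt{pd}.\tag{4}$$
The last bound uses $n_T\le4\sqrt{pd}$ and $o_t\le26\cdot2^{-t/2}\sqrt{pd}$.

Apply Proposition 4 recursively, starting from all $p$ variables. This gives a binary tree of depth $T$ in which each node $v$ of depth $t$ carries a set $S_v$ of size $n_t$. For $t<T$, the set $S_v$ is the disjoint union of the sets of its two children and a separator $O_v$ of size $o_t$. Each child $v'$ satisfies $G(S_{v'})\preceq\frac12G(S_v)$.

Number the leaves $1,\dots,B$. The leaf sets and the separators partition the variables.

*Step 2: exact sharing.* Let $v$ have depth $t<T$, let $a$ be a leaf below $v$, and let $v'$ be the child of $v$ on the path to $a$. Put
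$$\Gamma_{v,a}=2^{t-T}G(S_v)-2^{t+1-T}G(S_{v'})\succeq0.$$
Summing over the $2^{T-t}$ leaves below $v$ gives the first identity below. Telescoping along the path to $a$ gives the second:
$$\sum_a\Gamma_{v,a}=G(O_v),\qquad G(S_a)+\sum_v\Gamma_{v,a}=I/B.\tag{5}$$

Fix $v$. Stack the matrices $\Gamma_{v,a}^{1/2}$ and pad with zero rows to form an $o_t\times d$ matrix $M$. This is possible by (4). By (5), $M$ has the same Gram matrix as the submatrix $W_{O_v}$ of rows in $O_v$. Hence $W_{O_v}=QM$ for some orthogonal $Q$.

Give each leaf $a$ below $v$ the $d$ columns of $Q$ that correspond to its block, and give the padding columns to any one of these leaves. Regard these columns as vectors in $\mathbb R^p$ supported on $O_v$.

Let $H_a$ be spanned by the coordinate vectors of $S_a$ and all columns given to $a$. Let $\Pi_a$ be the orthogonal projector onto $H_a$. Then $\mathbb R^p$ is the orthogonal sum of the $H_a$, and (5) gives $W^T\Pi_aW=I/B$. So the matrices $U_a=\sqrt B\,\Pi_aW$ satisfy
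$$U_a^TU_b=\delta_{ab}I,\qquad W=B^{-1/2}\sum_aU_a.\tag{6}$$
All vectors of $H_a$ are supported on $S_a$ and the separators above it. By (4), these contain at most $93\sqrt{pd}$ variables.

*Step 3: spare vectors.* By (4), each $S_a$ can be cut into $B$ cells $C_{a1},\dots,C_{aB}$ of sizes between $2d$ and $16d$. The vectors of $E$ supported on a cell form a space of dimension at least $d$. Choose $Y_{ab}\in\mathbb R^{p\times d}$ with orthonormal columns in $E$, supported on $C_{ab}$.

These columns lie in $H_a$, so $U_a^TY_{ab}=\sqrt B\,W^TY_{ab}=0$. Hence the columns of all the $U_a$ and $Y_{ab}$ together are orthonormal.

*Step 4: reflection.* Take the columns of the $U_a$, of the $Y_{ab}$ with $a<b$, and of $Y_{11}$. Each lies in a single $H_a$. We can therefore extend them to an orthonormal basis of $\mathbb R^p$ in which every vector lies in a single $H_a$.

For each $i=1,\dots,d$, apply Proposition 1 to
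$$u_a=U_ae_i,\qquad y_{ab}=Y_{ab}e_i\ \ (a<b),\qquad y_0=Y_{11}e_i.$$
These $d$ families are disjoint, so the result is again an orthonormal basis of $\mathbb R^p$. By (6), it contains the $d$ columns of $W$. Its remaining vectors form an orthonormal basis of $E$.

Each of them involves at most two of the spaces $H_a$ and at most $2B$ further cells. These cover at most
$$186\sqrt{pd}+32dB\le202\sqrt{pd}$$
variables. Finally, take the cells and the separators as the groups of Definition 3. Each has size at least $d$, and the sets just counted are unions of them. ∎

## Appendix B: Proofs for Near Orthogonality

We use the following theorem.

**Theorem B** (Marcus, Spielman and Srivastava [11, Theorem 1.4]). *Let $\xi_i$ be independent random vectors with finite support. Suppose that $\sum_i\mathbb E\xi_i\xi_i^T\preceq\sigma^2I$ and $\mathbb E\|\xi_i\|^2\le\tau^2$ for all $i$, where $\sigma,\tau>0$. Then some outcome satisfies $\|\sum_i\xi_i\xi_i^T\|\le(\sigma+\tau)^2$.*

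The theorem is stated in [11] with $\sum_i\mathbb E\xi_i\xi_i^T=I$. The form above follows by scaling and adding short deterministic vectors.

### B.1 Proof of Proposition 5

*Step 1: spreading the long rows of $W$.* Put $\eta=2\sqrt{d/p}$, and call a variable $h$ *heavy* if $\|w_h\|>\eta$. For such $h$, let $T=T_h\ge1$ be the least integer with $2^T\ge\|w_h\|^2/\eta^2$. Then
$$2^{T+1}-1<p\|w_h\|^2/d.$$
Since $\sum_j\|w_j\|^2=d$, these numbers sum to at most $p$. So we can choose disjoint blocks of variables, one of size $2^{T_h+1}-1$ for each heavy $h$, in which $h$ is the only heavy variable.

Split the block of $h$ into sets $F_0=\{h\},F_1,\dots,F_T$ with $|F_t|=2^t$. Let $g_t$ be the normalized indicator of $F_t$, and put $g_{T+1}=g_0$. On this block define
$$Q=I+\sum_{t=0}^T(g_{t+1}-g_t)g_t^T,$$
and let $Q$ be the identity outside the blocks. It permutes the $g_t$ cyclically and fixes their orthogonal complement, so it is orthogonal. It has three further properties.

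- For $l\in F_t$, the column $Q_l=e_l+2^{-t/2}(g_{t+1}-g_t)$ has $\ell_1$ norm at most $2+\sqrt2<3.5$.
- On each block, $|Q|\le I+\sum_tg_{t+1}g_t^T+\sum_tg_tg_t^T$ entrywise. Hence $\|\,|Q|\,\|\le3$.
- Row $h$ of $Q$ is $g_T^T$, whose entries are at most $\eta/\|w_h\|$.

The rows of $W'=Q^TW$ are $\sum_jQ_{jl}w_j^T$. By the first and third properties, they have length at most $3.5\eta+\eta=9\sqrt{d/p}$.

*Step 2: a block Householder basis.* Write $W'=\binom{W_0}{W_1}$ with $W_0$ square. Multiplying $W'$ on the right by an orthogonal matrix changes neither its span nor its row lengths, so we may assume that $W_0$ is symmetric positive semidefinite. Put
$$J=(I+W_0)^{-1},\qquad M=\binom{I}{W_1J},\qquad Z'=\binom0I-MW_1^T.$$
From $W_1^TW_1=I-W_0^2$ we get $W'^TM=I$ and $M^TM=2J\preceq2I$. Hence $W'^TZ'=0$ and $Z'^TZ'=I$. Moreover,
$$\|Z'_i\|_1\le1+\sqrt p\cdot\sqrt2\cdot9\sqrt{d/p}\le14\sqrt d,\qquad \|\,|Z'|\,\|\le1+\|MW_1^T\|_F\le3\sqrt d.$$
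The matrix $Z=QZ'$ is an orthonormal basis of $E$. Since $|Z|\le|Q|\,|Z'|$ entrywise, it satisfies both bounds. ∎

### B.2 Proof of Proposition 6

We use a quadratic version of the potential in [14]. All indices range over the support of $z$. Let
$$\mathcal P=\Big\{t:\ 0\le t_j\le1,\ \ \sum_jt_j=\sum_j\pi_j,\ \ \sum_j\frac{t_jz_j}{\pi_j}w_j=0\Big\}.$$
This polytope contains $\pi$ and is cut from the cube by $d+1$ equations. Let $\mathcal T$ be the compact set of its points with fewer than $2(d+1)$ coordinates in $(0,1)$. Put $\Lambda=2\operatorname{diag}(\pi_j(1-\pi_j))$.

It suffices to find a finitely supported distribution on $\mathcal T$ with mean $\pi$ and covariance at most $\Lambda$. Then $x_j=t_jz_j/\pi_j$ has all the required properties.

First fix a positive definite matrix $M$, with diagonal part $D$, and define
$$\varphi(t)=(t-\pi)^TM(t-\pi)+2\sum_jM_{jj}t_j(1-t_j).$$
Suppose that $t\in\mathcal P$ has $f\ge2(d+1)$ fractional coordinates. The directions that are supported on them and preserve the equations form a space of dimension at least $f/2$. The corresponding $f\times f$ principal submatrix of $D^{-1/2}MD^{-1/2}$ has trace $f$, so fewer than $f/2$ of its eigenvalues exceed $2$. Some such direction $h\ne0$ therefore satisfies $h^TMh\le2h^TDh$, which means that $\varphi$ is concave along $h$.

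Replace $t$ by a random endpoint of the segment $(t+\mathbb Rh)\cap\mathcal P$, with probabilities that preserve the mean. This reduces the number of fractional coordinates and does not increase $\mathbb E\varphi$. Starting at $\pi$ and repeating, we reach a finitely supported distribution on $\mathcal T$ with mean $\pi$ and
$$\operatorname{tr}(M\operatorname{Cov}(t))\le\mathbb E\varphi(t)\le\varphi(\pi)=\operatorname{tr}(M\Lambda).\tag{7}$$

Now let $\mathcal K$ be the set of covariance matrices of all finitely supported distributions on $\mathcal T$ with mean $\pi$. It is convex, and it is compact by Carathéodory's theorem. Suppose that it misses $\{\Sigma:\Sigma\preceq\Lambda\}$. Strict separation then gives a matrix $M\succeq0$ with
$$\min_{\Sigma\in\mathcal K}\operatorname{tr}(M\Sigma)>\operatorname{tr}(M\Lambda).$$
The inequality persists for $M+\delta I$ with small $\delta>0$, which contradicts (7). ∎

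### B.3 Proof of Theorem 8

Take $Z$ from Proposition 5, and put $N=|Z|$, $L=49\sqrt d$ and $\kappa=12L^2/\varepsilon^2$. As in the Schur test, define positive vectors
$$a=\sum_{s\ge0}\Big(\frac{NN^T}{2L^2}\Big)^s\mathbf 1,\qquad b=N^Ta.$$
The series converges because $\|N\|\le L$, and $Nb=2L^2(a-\mathbf 1)\le2L^2a$ entrywise. When $N_{ji}>0$, set
$$\pi_{ji}=\min\Big\{1,\ \kappa N_{ji}\Big(\frac{a_j}{b_i}+\frac1L\Big)\Big\},\qquad \nu_{ji}=N_{ji}^2\,\frac{1-\pi_{ji}}{\pi_{ji}}.$$
Otherwise set both to zero. Then $\nu_{ji}\le\kappa^{-1}N_{ji}\min\{b_i/a_j,L\}$. Together with $\|Z_i\|_1\le L$, this gives
$$\sum_j\pi_{ji}\le2\kappa,\qquad \sum_i\nu_{ji}\le\frac{2L^2}\kappa,\qquad \sum_j\nu_{ji}\le\frac{L^2}\kappa.$$

Apply Proposition 6 independently to each column $Z_i$. We obtain random vectors $X_i\in E$ with
$$\|X_i\|_0\le2\kappa+2(d+1)=O(d/\varepsilon^2).$$
The errors $\xi_i=X_i-Z_i$ satisfy
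$$\sum_i\mathbb E\xi_i\xi_i^T\preceq\frac{4L^2}\kappa I,\qquad \mathbb E\|\xi_i\|^2\le\frac{2L^2}\kappa.$$
By Theorem B, some outcome has
$$\|X-Z\|^2=\Big\|\sum_i\xi_i\xi_i^T\Big\|\le(2+\sqrt2)^2\frac{L^2}\kappa\le\varepsilon^2.$$
The singular values of this $X$ lie in $[1-\varepsilon,1+\varepsilon]$. Its $r$ columns are therefore independent, and they span $E$. ∎

## Appendix C: Proof of Proposition 9

For a generic $E$, any $d$ rows of $W$ are independent, and $WW^T$ has no zero entry. Indeed, each of these finitely many conditions fails only on a proper algebraic subset of the Grassmannian.

*(a)* A nonzero $x\in E$ is a linear relation among the rows of $W$, so $\|x\|_0\ge d+1$.

If $Z$ is an orthonormal basis of $E$, then $ZZ^T=I-WW^T$. Every pair of variables must therefore occur together in some loading. With at most $k$ nonzeros per loading, this requires $rk(k-1)\ge p(p-1)$. Since $r\le p-1$, we get $k\ge\sqrt p$.

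*(b)* Let $Z$ have grouped cardinality at most $k$. If $p<2d$, the claim follows from $k\ge d$. Otherwise, refine the partition so that all groups have size in $[d,2d)$. There are then $m>p/(2d)\geq1$ groups, and each loading meets at most $k/d$ of them.

For distinct groups $S$ and $S'$, the row submatrices satisfy $Z_SZ_{S'}^T=-W_SW_{S'}^T$. The right side has rank $d$, so at least $d$ loadings meet both groups. Counting ordered pairs of groups gives
$$p\,(k/d)^2\ge d\,m(m-1)\ge dm^2/2\ge p^2/(8d).$$
Hence $k^2\ge pd/8$.

*(c)* Let $X$ be a basis as in Definition 2 with at most $k$ nonzeros per column, and put $A=I-XX^T$. Then $A\mathbf 1=\mathbf 1$, and the other eigenvalues of $A$ have absolute value at most $2\varepsilon+\varepsilon^2\le3\varepsilon$. So $\|A\|_F\le1+3\varepsilon\sqrt p$.

The matrix $A$ has at most $p+(p-1)k(k-1)\le pk^2$ nonzero entries. By Cauchy–Schwarz,
$$p=\sum_{i,j}A_{ij}\le k\sqrt p\,\big(1+3\varepsilon\sqrt p\big),$$
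which is the stated bound. ∎
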